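\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Po}{P_{\mathrm{surf}}}
\newcommand{\qs}{q_{\mathrm{surf}}}
\newcommand{\Pbal}{\Pi_{\mathrm{bal}}}
\newcommand{\Pcon}{\Pi_{\mathrm{const}}}
\newcommand{\Pinc}{\Pi_{\uparrow}}
\newcommand{\one}{\mathrm{I}}
\newcommand{\two}{\mathrm{II}}

\title{The Price of Following the Ceiling in Decompression\thanks{Everything
here concerns an idealised mathematical model. None of it should be used to
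plan a dive.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical decompression algorithms ascend as fast as a ceiling permits,
whereas optimisation models minimise time plus integrated risk. We determine
how much the first approach can lose against the second. The setting is
Marsh's compartment model with monotone ascents and convex penalties, with all
post-surface risk counted, a safe start, and inspired inert pressure below the
ceilings. A ceiling schedule ascends as fast as it can while keeping the
instantaneous risk within an allowance, and its last stop has the best length.
For saturation decompression on one gas whose inert fraction is at most the
ceiling slopes, the allowance that balances the running costs of time and risk
is within a factor $2$ of optimal, for any number of compartments, and $2$ is
sharp. With several gases the factor is at most $1+\omega$ for an explicit
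$\omega$. We then consider single gas square bounce dives with ceiling slopes
at least $\varrho>1$ times the inert fraction, bounded surface ceilings, a
shallow last stop, and a bottom time no shorter than the direct ascent. As the
depth $D$ grows, the worst case loss is $D^{\max\{1,\alpha-1\}+o(1)}$ for the
balanced allowance and $D^{\max\{1,\alpha/2\}+o(1)}$ for the constant
allowance best suited to the dive, where $\alpha=\alpha(\varrho)$ solves an
explicit equation. Allowances that increase during the ascent, the analogue of
deep stop gradient factors, do not improve the second exponent. Both exponents
exceed one exactly when $\varrho<\varrho_*\approx1.2847$.
\end{abstract}

\section{Introduction}

Decompression schedules are produced in two ways. The method of Haldane,
Workman and B\"uhlmann assigns a tolerated pressure to each tissue compartment
and lets the diver rise whenever these ceilings permit
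\cite{Boycott,Workman,Buehlmann}. It needs one forward simulation, and it
underlies most tables and dive computers. The second method treats risk as a
time integral of supersaturation and optimises the whole ascent
\cite{Survanshi,Horn}. Marsh \cite{Marsh} recently gave a rigorous optimal
control formulation of this kind, with objective $T+\lambda R$ for duration
$T$, risk $R$ and risk price $\lambda$. He also raised the question of which
optimisation problem the practical algorithms implicitly solve.

We answer a quantitative form of that question. Call the instantaneous risk the
\emph{hazard}. Given an \emph{allowance} $c$, the ceiling rule ascends as fast
as possible subject to hazard at most $c$. The \emph{price} of the rule is the
ratio of its cost to the least cost of any monotone ascent. Since the rule
ignores the future, the price could conceivably grow with the number of
compartments, the spread of their half times, or the steepness of the
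penalties. Our upper bounds depend on none of these.

What matters is whether waiting loads the tissues. After saturation it does
not. Each minute that the rule adds by waiting is then spent at hazard $c$, and
can be charged to the risk of any competing schedule. After a bounce dive,
waiting for one compartment loads a slower one, which causes a longer wait, and
so on. The worst such cascade follows a power law, and its exponent determines
the price.

\paragraph{Contributions.}
Throughout, the start is safe, inspired inert pressure stays below the
ceilings, all post-surface risk is counted, and the length of the last stop is
optimised.
\begin{enumerate}[leftmargin=2em,label=(\roman*)]
\item For saturation decompression the price of an explicit allowance is at
most $1+\omega$, where $\omega\ge1$ measures how much the gap between ceiling
and inspired pressure can widen on ascent. For one gas whose inert fraction is
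at most the ceiling slopes, $\omega=1$ and the allowance is $1/\lambda$. No
other fixed multiple of $1/\lambda$ improves the resulting factor $2$
(Corollary~\ref{cor:sat} and Proposition~\ref{prop:two}).
\item For every dive, the ceiling rule with a suitable allowance needs at most
twice the time and $2\omega$ times the risk of any schedule of positive risk,
provided that schedule is evaluated after a bottom time lengthened by its own
duration (Corollary~\ref{cor:long}).
\item Without this lengthening the price is unbounded, and we find its exact
exponent in the depth (Theorem~\ref{thm:main}). The class consists of single
gas square dives with slope ratio at least $\varrho>1$, bounded surface
ceilings, a shallow last stop, and a bottom time no shorter than the direct
ascent. The exponent is $\max\{1,\alpha-1\}$ for the allowance $1/\lambda$ and
$\max\{1,\alpha/2\}$ for the best constant allowance.
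\item The second lower bound holds against every nondecreasing allowance, even
one chosen with full knowledge of the dive. On this class, being stricter early
in the ascent than late cannot lower the worst case exponent.
\end{enumerate}
The classical rule tests each compartment separately. For it, the upper bounds
lose at most a factor equal to the number of compartments, and the lower bounds
are unchanged (Remark~\ref{rem:mvalues}).

\subsection{Notation and units}

We write $x_+=\max\{x,0\}$ and order vectors componentwise. The main symbols
are listed below. Section~\ref{sec:units} introduces the dimensionless units
used for a single gas.

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$z_0,\ z_e,\ v$ & starting depth, depth of the last stop, ascent rate cap\\
$q,\ P_i,\ k_i,\ M_i$ & inspired inert pressure, tissue pressure, rate, ceiling\\
$S_i,\ \phi_i,\ r$ & normalised oversaturation, penalty, hazard\\
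$c,\ z_c$ & allowance and its ceiling path\\
$J^\star,\ J(c)$ & optimal cost, and cost of the ceiling rule\\
$D,\ h,\ U_i$ & dimensionless starting depth, depth, and tissue load\\
$\varrho,\ B$ & lower bound on slope ratios, upper bound on surface ceilings\\
\bottomrule
\end{tabular}
\end{center}

\section{Background and related work}

The closest work is \cite{Marsh}, whose model we use. It proves existence of
optimal schedules, dominance of the least inert feasible gas, and density of
staged profiles. For finite dwell menus it proves NP-hardness and gives an
approximation scheme whose running time is exponential in the number of
compartments. It also separates saturation from bounce exposures, in the
context of uncertain rate constants. It gives no performance guarantee for a
ceiling rule.

Integrated hazards are the basis of the probabilistic models of the U.S. Navy
\cite{Survanshi,Thalmann}. Lewis \cite{Lewis} studied optimal ascent
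analytically, and Horn, Wake and Anthony \cite{Horn} and Gutvik, Johansen and
Brubakk \cite{Gutvik} computed optimised schedules. On the ceiling side,
Angelini, Tonetto and Lang \cite{Angelini} compared continuous ceiling
following with staged stops by simulation. De Ridder et al.\ \cite{DeRidder}
observed that lower gradient factors deepen the first stop and increase
supersaturation of slower compartments. A controlled trial found more
decompression sickness when stop time was moved deeper \cite{Doolette}. Fukui
\cite{Fukui} recently gave formally verified criteria for compliance with a
gradient factor line, and stressed that compliance is a different matter from
risk. The loading of slow tissues during deep waiting is therefore a familiar
mechanism. We know of no earlier approximation ratio, upper or lower, for
ceiling following against an integrated risk objective.

Two ideas have precedents elsewhere. Equating the two running costs is standard
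in speed scaling for energy plus flow time \cite{Albers,Bansal}, where it also
gives the ratio $2$ \cite{Andrew}. Also, staying below proportional ceilings
for all half times resembles a one sided Muckenhoupt $A_1$ condition on the
depth profile, and power functions are the known extremals for $A_1$ on the
line \cite{Bojarski}. We use no theorem from either subject.

\section{Model and well posedness}

\subsection{Assumptions and primitives}

The ascent starts at depth $z_0>0$ with tissue state $P^0\in\mathbb R_+^n$.
Ambient pressure is $P_a(z)=\Po+\gamma z$, and $w\in(0,\Po)$ is the water
vapour pressure. A finite set of gases is given. A gas is feasible at a depth
if it meets a lower and an upper bound on oxygen pressure and an upper bound on
narcotic pressure, and some gas is feasible at every depth. By
\cite[Theorem~3.10]{Marsh}, on any depth path the feasible gas of least inert
fraction $F^{\min}(z)$ minimises every tissue pressure at every time. We
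therefore fix the inspired inert pressure to be
\[
q(z)=F^{\min}(z)\,(P_a(z)-w).
\]
This function is nondecreasing. Indeed, suppose a gas is feasible at $z'>z$ and
richer in oxygen than some gas feasible at $z$. It then meets the lower bound
at $z$, and the two upper bounds only relax on ascent.

A \emph{path} is a nonincreasing Lipschitz function
$y:[0,\infty)\to[0,z_0]$ with $y(0)=z_0$. Its input is $q(y(t))$ while
$y(t)>0$, and a constant $\qs\ge q(0)$ afterwards. Tissues obey
$\dot P_i=k_i(\text{input}-P_i)$ with $k_i>0$. The ceilings are
$M_i(z)=a_i+b_iP_a(z)$ with $a_i,b_i>0$, and
\[
S_i=\Bigl(\frac{P_i}{M_i(z)}-1\Bigr)_+,\qquad
r(z,P)=\sum_{i=1}^n\phi_i(S_i).
\]
Each $\phi_i:\mathbb R_+\to\mathbb R_+$ is convex and nondecreasing with
$\phi_i(0)=0$. The hazard $r$ is thus continuous, nonincreasing in $z$ and
nondecreasing in $P$. The risk of a path started from the state $P$ is
\[
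R(y;P)=\int_0^\infty r(y(t),P(t))\,dt .
\]

Fix a rate cap $v>0$ and a last stop depth $z_e\in(0,z_0]$. A \emph{schedule}
is a $v$-Lipschitz path that first reaches $0$ at a finite time $T$ and moves
at speed $v$ whenever $0<y<z_e$. Its cost is $T+\lambda R(y;P^0)$, where
$\lambda>0$. We write $J^\star$ for the infimum of the cost.

\begin{assumption}[Safe start and safe holds]\label{ass:safe}
For every $i$ we have $P_i^0\le M_i(z_0)$, $\qs<M_i(0)$, and
$\inf_{0\le z\le z_0}(M_i(z)-q(z))>0$.
\end{assumption}

This assumption is in force throughout. It implies that the hazard never
increases while the depth is constant. It also implies that the hazard vanishes
a bounded time after surfacing. Hence $R$ is the risk of \cite{Marsh} with the
surface tail of \cite[Proposition~3.7]{Marsh} and any sufficiently long
observation window. We set
\begin{equation}\label{eq:omega}
\omega=\max_i\ \sup_{0\le z\le z'\le z_0}
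\frac{M_i(z)-q(z)}{M_i(z')-q(z')}\ \in[1,\infty).
\end{equation}
For a single gas of inert fraction $F\le\min_ib_i$, we have $\omega=1$.

\subsection{The ceiling path}

\begin{definition}[Ceiling rule]
An \emph{allowance} is a nondecreasing function $c:[0,\infty)\to(0,\infty)$. A
path is \emph{compliant} if it is $v$-Lipschitz, satisfies $y\ge z_e$, and has
hazard at most $c(t)$ at every time $t$ when started from $P^0$. The
\emph{ceiling path} $z_c$ is the pointwise infimum of the compliant paths. A
\emph{ceiling schedule} follows $z_c$ until some time at which $z_c=z_e$, and
then ascends at speed $v$. We write $J(c)$ for the infimum of the costs of
ceiling schedules.
\end{definition}

The constant path $z_0$ is compliant, so $z_c$ is defined. The only freedom in
a ceiling schedule is the length of its last stop. Our upper bounds exhibit a
suitable length, and our lower bounds hold for every length.

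A \emph{barrier from $t_0$} is a nonincreasing $v$-Lipschitz function $y$ on
$[t_0,\infty)$ with $y(t_0)\ge z_c(t_0)$ which, started from the tissue state
of $z_c$ at $t_0$, has hazard at most $c(t)$ as long as $y(t)\ge z_e$. For a
single gas we allow barriers deeper than $z_0$, extending $q$ and $M_i$
affinely.

\begin{lemma}[Basic properties]\label{lem:ceiling}
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item The infimum of a nonempty family of compliant paths is compliant, and its
tissue state is at most that of each member.
\item If $y$ is a barrier from $t_0$, then $z_c\le\max\{y,z_e\}$ on
$[t_0,\infty)$.
\item Whenever $z_c(t)>z_e$ and the hazard is less than $c(t)$, the right
derivative of $z_c$ is $-v$. These times have total measure at most $z_0/v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The infimum $y$ is nonincreasing and $v$-Lipschitz. Since $q$ is
nondecreasing, its state $Q(t)$ is at most that of each member. For fixed $t$,
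choose members with $y_m(t)\to y(t)$. Then
$r(y(t),Q(t))=\lim_m r(y_m(t),Q(t))\le c(t)$.

(b) The function $\bar y=\max\{y,z_e\}$ has hazard at most $c(t)$, because a
hold does not raise the hazard and $c$ is nondecreasing. Consider the path
equal to $z_c$ before $t_0$ and to $\min\{z_c,\bar y\}$ afterwards. Its state
is at most that of both $z_c$ and $\bar y$, and at each time it shares its
depth with one of them. It is therefore compliant, and so is at least $z_c$.

(c) By continuity, a short ascent at speed $v$ followed by a permanent hold is
a barrier from $t$. The measure bound holds because $z_c$ falls by at most
$z_0$.
\end{proof}

\subsection{Units for a single gas}\label{sec:units}

Suppose one gas of inert fraction $F>0$ is breathed throughout, including at
the surface. Take $q(0)$ as the unit of pressure. Put $h=\gamma z/(\Po-w)$ and
$U_i=P_i-1$, and measure $v$ in the same unit of depth. We write $D$, $h_e$ and
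$h_c$ for the images of $z_0$, $z_e$ and $z_c$. The model becomes
\begin{equation}\label{eq:units}
\dot U_i=k_i(h-U_i),\qquad
S_i=\Bigl(\frac{1+U_i}{B_i+\varrho_ih}-1\Bigr)_+,\qquad
\varrho_i=\frac{b_i}{F},\qquad B_i=\frac{M_i(0)}{q(0)}>\varrho_i .
\end{equation}
We call $\varrho_i$ the \emph{slope ratio}. Any common ceiling $B+\varrho h$
with $B>\varrho>1$ arises with $b_i=1$, $F=1/\varrho$, small $w$, and
feasibility bounds wide enough to admit the gas. All our examples therefore
respect the convention $b_i\le1$ of \cite{Marsh}.

\section{Structural results}

We first bound the effect of slowing a path down. We then compare the ceiling
path with a slowed copy of an arbitrary competitor.

\subsection{The risk of a delayed path}

Put $q_0=q(z_0)$. For a state $P$ and $L\ge0$, define
\[
P^{[L]}_i=\max\bigl\{P_i,\ q_0+(P_i-q_0)e^{-k_iL}\bigr\}.
\]
If all $P_i\le q_0$, this is the state after a further time $L$ at the bottom.
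If all $P_i\ge q_0$, it equals $P$.

A \emph{time change} is a nondecreasing $1$-Lipschitz function $\sigma$ on
$[0,\infty)$ with $\sigma(0)=0$. It is an \emph{$L$-delay} of the path $y$ if
$t-\sigma(t)\le L$ for all $t$, and $\sigma$ runs at unit speed once
$y\circ\sigma$ has surfaced.

\begin{lemma}[Delay inequality]\label{lem:delay}
If $\sigma$ is an $L$-delay of $y$, then for every initial state $P$,
\[
R(y\circ\sigma;P)\le\omega\,R(y;P^{[L]}).
\]
\end{lemma}

\begin{proof}
Fix a compartment and drop its index. Let $Q$ be its pressure along
$y\circ\sigma$ from $P$, and let $\widetilde Q$ be its pressure along $y$ from
$P^{[L]}$. We claim that
\begin{equation}\label{eq:matched}
Q(t)\le\widetilde Q(\sigma(t))\qquad(t\ge0).
\end{equation}
Before surfacing, the set $\{s'\in[0,s]:q(y(s'))<x\}$ is a terminal subinterval
of $[0,s]$. Let $\ell_x(s)$ be its length. Writing
$q=q_0-\int_0^{q_0}\mathbf 1_{\{q<x\}}\,dx$ and solving the linear equation
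gives
\[
\widetilde Q(s)=q_0+(P^{[L]}-q_0)e^{-ks}
-\int_0^{q_0}\bigl(1-e^{-k\ell_x(s)}\bigr)\,dx .
\]
The same formula holds for $Q(t)$, with $P$ and the intervals of
$y\circ\sigma$. The map $\sigma$ sends each of these intervals onto the
corresponding interval for $s=\sigma(t)$, so each is at least as long as its
image. Moreover,
\[
(P-q_0)e^{-kt}\le(P^{[L]}-q_0)e^{-k\sigma(t)} .
\]
This follows from $t\ge\sigma(t)$ if $P\ge q_0$, and from $t\le\sigma(t)+L$
otherwise. Thus \eqref{eq:matched} holds up to surfacing. Afterwards both sides
solve the same equation, so it persists.

We now compare the risk per unit of pressure eliminated. Suppose the delayed
path is oversaturated at time $t$, with pressure $p=Q(t)$ and ceiling $M<p$.
All inputs from then on are below $M$, so $Q(t')<p$ for every $t'>t$. Hence $Q$
is injective on the set of oversaturated times. Put $E=p-M$, and let $\Delta$
be $M$ minus the current input, so that $-\dot Q=k(E+\Delta)$. Changing
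variables from $t$ to $p$, the risk of the compartment is
\begin{equation}\label{eq:levels}
\int\frac{\phi(E/M)}{k(E+\Delta)}\,dp ,
\end{equation}
taken over the levels $p$ attained while oversaturated. The same representation
holds along $y$.

Let $p=Q(t)$ be such a level. By \eqref{eq:matched},
$\widetilde Q(\sigma(t))\ge p$, and the later inputs of $y$ are below $M$. So
$\widetilde Q$ takes the value $p$ at some time $s\ge\sigma(t)$. The
corresponding quantities there satisfy
\[
\widetilde M\le M,\qquad \widetilde E\ge E>0,\qquad
\widetilde\Delta\le\omega\Delta ,
\]
the last by \eqref{eq:omega} and $\qs\ge q(0)$. Convexity gives
$\phi(E/M)/E\le\phi(\widetilde E/\widetilde M)/\widetilde E$, and also
\[
\frac{E}{E+\Delta}\le\omega\,\frac{E}{E+\omega\Delta}
\le\omega\,\frac{\widetilde E}{\widetilde E+\widetilde\Delta}.
\]
Multiplying these inequalities shows that the integrand in \eqref{eq:levels} is
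at most $\omega$ times the integrand for $y$ at the same level. Integrate and
sum over the compartments.
\end{proof}

\subsection{Guarantees for constant allowances}

\begin{theorem}[Tracking an arbitrary competitor]\label{thm:track}
Let $c,L>0$ be constants, and let $y$ be a $v$-Lipschitz path whose risk
$R=R\bigl(y;(P^0)^{[L]}\bigr)$ satisfies $\omega R\le cL$.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item If $y\ge z_e$ at all times, then $z_c(t+L)\le y(t)$ for all $t\ge0$.
\item If $y$ is a schedule of duration $T$, then some ceiling schedule for the
allowance $c$, started from $P^0$, has duration and risk
\[
T_c\le T+\frac{\omega R}{c},\qquad R_c\le cT+\omega R .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T_e=\sup\{s:y(s)\ge z_e\}\in[0,\infty]$. Consider the time changes bounded
by $T_e$ whose composition with $y$ is compliant. The zero function is one of
them. Their pointwise supremum $\sigma$ is a time change, and $y\circ\sigma$ is
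compliant by Lemma~\ref{lem:ceiling}(a). Write $r(t)$ for its hazard and
$d(t)=t-\sigma(t)$ for its delay. Let $t_e\in[0,\infty]$ be the first time at
which $\sigma=T_e$.

Suppose $t<t_e$ and $r(t)<c$. Running $\sigma$ at unit speed for a short time
after $t$ and then freezing it gives another time change in the family. By
maximality, $\sigma$ has right derivative $1$ at $t$. So the delay grows only
while $r=c$, and $c\,d(t)\le\int_0^tr$ for finite $t\le t_e$.

For such $t$, let $\sigma_t$ agree with $\sigma$ on $[0,t]$ and run at unit
speed afterwards. Let $R_t$ be the risk that $y\circ\sigma_t$ accrues after
time $t$. If $d(t)\le L$, then $\sigma_t$ is an $L$-delay of $y$, and
Lemma~\ref{lem:delay} gives
\begin{equation}\label{eq:charge}
c\,d(t)+R_t\le\omega R\le cL .
\end{equation}
Suppose $d$ first reaches $L$ at a finite time $t\le t_e$. Then $r(t)=c$, since
otherwise $d$ would be constant just before $t$. By continuity $R_t>0$, which
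contradicts \eqref{eq:charge}. Hence $d(t)<L$ and \eqref{eq:charge} holds for
every finite $t\le t_e$.

In case (a) we have $t_e=\infty$, so
$z_c(t+L)\le y(\sigma(t+L))\le y(t)$.

In case (b), $T_e=T-z_e/v$ and $t_e$ is finite. At time $t_e$ the ceiling path
is at $z_e$, and its state is at most that of $y\circ\sigma$. Leave the last
stop at that time. The duration is $T+d(t_e)$, and the risk is at most
$ct_e+R_{t_e}=cT_e+c\,d(t_e)+R_{t_e}$. Both bounds now follow from
\eqref{eq:charge}.
\end{proof}

\begin{corollary}[Saturation decompression]\label{cor:sat}
If $P_i^0\ge q(z_0)$ for all $i$, then
\[
J(\omega/\lambda)\le(1+\omega)\,J^\star .
\]
In particular, $J(1/\lambda)\le2J^\star$ for a single gas with
$F\le\min_ib_i$.
\end{corollary}

\begin{proof}
Here $(P^0)^{[L]}=P^0$ for every $L$, so Theorem~\ref{thm:track}(b) applies to
every schedule once $L$ is large. For $c=\omega/\lambda$ it gives
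$T_c\le T+\lambda R$ and $\lambda R_c\le\omega(T+\lambda R)$.
\end{proof}

The proof also shows that the time at which this ceiling path reaches the last
stop is at most $J^\star$. One forward simulation therefore certifies a lower
bound on the global optimum.

\begin{corollary}[Arbitrary dives with a longer bottom time]\label{cor:long}
Suppose a schedule has duration $T$, and has risk $R>0$ when started from
$(P^0)^{[T]}$. Then some ceiling schedule for the allowance $\omega R/T$,
started from $P^0$, has duration at most $2T$ and risk at most $2\omega R$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:track}(b) with $L=T$.
\end{proof}

\begin{proposition}[The factor two is sharp]\label{prop:two}
For every constant $c>0$, the supremum of $J(c/\lambda)/J^\star$ over single
gas, one compartment saturation instances with $\omega=1$ is at least
$1+\max\{c,1/c\}\ge2$.
\end{proposition}

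\begin{proof}
Use \eqref{eq:units} with $\lambda=k=v=D=U(0)=1$. Fix $x>0$ and let
$W\to\infty$, with
\[
\phi(s)=Ws,\qquad \varrho_1=1+x/W,\qquad B_1=\varrho_1+W^{-2},\qquad
h_e=W^{-2}.
\]
Along the ceiling path, $-\dot P/P=1-q/P$ equals $(x+c+o(1))/W$ whenever the
hazard is $c$. At other times it is nonnegative and no larger. The last stop is
reached when $P$ has fallen from $2$ to $1+O(1/W)$. By
Lemma~\ref{lem:ceiling}(c), all but one unit of this time is spent at hazard
$c$. Leaving at once adds cost $O(1)$. Hence
\[
J(c)=(1+o(1))\,W\log2\cdot\frac{1+c}{x+c}.
\]
We have $J^\star\le J(c')$ for every constant $c'>0$. Taking $x$ small and $c'$
large gives ratios approaching $1+1/c$. Taking $x$ large and $c'$ small gives
ratios approaching $1+c$.
\end{proof}

\section{Square bounce dives}

\subsection{The critical power law}

For $k>0$ write $K_kf(t)=\int_0^tke^{-k(t-s)}f(s)\,ds$. If $f\ge0$ is
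nonincreasing, Chebyshev's integral inequality gives
\begin{equation}\label{eq:cheb}
K_kf(t)\le\frac{1-e^{-kt}}{t}\int_0^tf
\le\min\{k,1/t\}\int_0^tf .
\end{equation}
For $0<\beta<1$ and $u>0$, define
\[
\Gamma(\beta,u)=\int_0^1ue^{-u(1-s)}s^{-\beta}\,ds,\qquad
\Gamma(\beta)=\sup_{u>0}\Gamma(\beta,u).
\]
If $f(t)=t^{-\beta}$, then $K_kf(t)=\Gamma(\beta,kt)f(t)$. So $\Gamma(\beta)$
is the largest ratio of load to depth that this profile produces in any
compartment.

\begin{lemma}[Critical profile]\label{lem:power}
For each $\varrho>1$ there is a unique $\beta\in(0,1)$ with
$\Gamma(\beta)=\varrho$, and $\Gamma(\beta')>\varrho$ for $\beta<\beta'<1$. Put
$\psi(t)=\min\{1,t^{-\beta}\}$. There is $\delta=\delta(\varrho)>0$ such that,
for all $k,Z,t>0$,
\begin{equation}\label{eq:slack}
K_k[\psi(\cdot/Z)](t)+\delta\min\{1,Z/t\}\le\varrho\,\psi(t/Z).
\end{equation}
\end{lemma}

\begin{proof}
The function $\Gamma(\beta,u)$ tends to $0$ as $u\to0$ and to $1$ as
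$u\to\infty$. Together with \eqref{eq:cheb} and the choice $u=1$, this gives
\[
\max\Bigl\{1,\frac{e^{-1}}{1-\beta}\Bigr\}\le\Gamma(\beta)\le\frac1{1-\beta}.
\]
As a supremum of convex increasing functions, $\Gamma$ is continuous and
nondecreasing on $(0,1)$. Where it exceeds $1$ the supremum is attained, so it
is strictly increasing there. This proves the first assertion.

By scaling, take $Z=1$ in \eqref{eq:slack}. For $t\le1$, any
$\delta\le\varrho-1$ works. For $t>1$ put $u=kt$. Truncating $s^{-\beta}$ at
$1$ lowers its image under $K_k$ by at least $ke^{-kt}\beta/(1-\beta)$. Since
$t^{-\beta}\ge1/t$,
\[
\varrho\psi(t)-K_k\psi(t)\ge\frac1t
\Bigl[\varrho-\Gamma(\beta,u)+\frac{\beta}{1-\beta}\,ue^{-u}\Bigr].
\]
The bracket is continuous and positive in $u$, with limits $\varrho$ and
$\varrho-1$ at $0$ and $\infty$. Its infimum is therefore positive.
\end{proof}

We put $\alpha=\alpha(\varrho)=1/\beta>1$. Then $\alpha>2$ exactly when
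$\varrho$ is less than
\[
\varrho_*=\Gamma(\tfrac12)=\max_{x>0}\ 2xe^{-x^2}\int_0^xe^{s^2}ds
\approx1.2847 .
\]

\subsection{The exact exponents}

\begin{definition}[Square dives]\label{def:class}
Fix $B>\varrho>1$. For $D\ge1$, the class $\mathcal S(D)$ consists of the single
gas instances \eqref{eq:units} in which the diver starts from surface
equilibrium and spends a time $t_b\ge D/v$ at depth $D$, so that
$U_i(0)=D(1-e^{-k_it_b})$, and in which
\[
\varrho_i\ge\varrho,\qquad B_i\le B,\qquad h_e\le(\varrho-1)/2 .
\]
The number of compartments, the rates, the penalties and $\lambda$ are
arbitrary.
\end{definition}

These instances satisfy Assumption~\ref{ass:safe} with $\omega=1$. Define
\[
\Pbal(D)=\sup_{\mathcal S(D)}\frac{J(1/\lambda)}{J^\star},\qquad
\Pcon(D)=\sup_{\mathcal S(D)}\ \inf_{c\text{ constant}}\frac{J(c)}{J^\star},
\qquad
\Pinc(D)=\sup_{\mathcal S(D)}\ \inf_{c}\frac{J(c)}{J^\star},
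\]
where the last infimum runs over all nondecreasing allowances. Clearly
$\Pinc\le\Pcon\le\Pbal$.

\begin{theorem}[Price of the ceiling rule]\label{thm:main}
Fix $B>\varrho>1$ and let $\alpha=\alpha(\varrho)$. As $D\to\infty$,
\[
\Pbal(D)=D^{\max\{1,\alpha-1\}+o(1)},\qquad
\Pcon(D)=D^{\max\{1,\alpha/2\}+o(1)},\qquad
\Pinc(D)=D^{\max\{1,\alpha/2\}+o(1)} .
\]
The upper bounds hold for all $D\ge1$ with a constant $C(\varrho,B)$ in place
of $D^{o(1)}$. For any fixed accuracy in the exponent, the lower bounds are
attained with $O(\log D)$ compartments that share one ceiling and have
piecewise linear penalties.
\end{theorem}

We prove the upper bounds next and the lower bounds in
Section~\ref{sec:lower}.

\subsection{Upper bounds}

Constants in this subsection depend only on $\varrho$ and $B$. Fix an instance
in $\mathcal S(D)$ and any schedule $y$, with loads $U_i(t)$. Absorb $\lambda$
into the penalties and the allowance, so that $\lambda=1$. Changing the unit of
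time multiplies $T$ and $R$ by the same factor and leaves hazards unchanged. We
may therefore assume that $y$ has cost $1$. In particular $T\le1$, $R\le1$ and
$v\ge D$. Put
\[
\tau=\min\{t_b,1\},\qquad
Y=1+D\tau+\int_0^1y\,dt,\qquad
X_c=D\tau+\int_0^2h_c\,dt .
\]
Then $D/v\le\tau$, $\ \max\{1,D\tau\}\le Y\le3D$, and $X_c\le3D$. The numbers
$Y$ and $X_c$ measure the early exposure of the competitor and of the ceiling
path. The next lemma shows that the cost of the rule is controlled by the two
of them.

\begin{lemma}[From early exposure to total cost]\label{lem:finish}
For every constant allowance $c\ge1$,
\[
J(c)\le C\,c\,Y\max\{1,X_c/Y\}^{\alpha}.
\]
\end{lemma}

\begin{proof}
Write $X=X_c$ and $\theta=\max\{1,X/Y\}\le3D$.

\emph{Step 1: oversaturation that the competitor tolerates.} Let $s_i=S_i(2)$
along $y$. On $[1,2]$ the competitor is at the surface, where its hazard is
nonincreasing. Since $R\le1$,
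\begin{equation}\label{eq:tolerate}
\sum_i\phi_i(s_i)\le1 .
\end{equation}
Put $\bar U_i=(1+s_i)B_i-1=\max\{U_i(2),B_i-1\}$. If $k_i<1$, the exposure
during $[-\tau,1]$ gives $U_i(2)\ge e^{-3}k_i(Y-1)$. Consequently
\begin{equation}\label{eq:slow}
k_iY\le e^3B(1+s_i)\qquad\text{whenever }k_i<1 .
\end{equation}

\emph{Step 2: a barrier from time $2$.} Let $V_i$ be the load of the ceiling
path at time $2$. Then
\[
h_c(2)\le X,\qquad V_i\le X,\qquad V_i\le\bar U_i+k_iX .
\]
The first inequality holds because $h_c$ is nonincreasing. For the second, if
$\tau=1$ then $V_i\le D\le X$, and otherwise we apply \eqref{eq:cheb} from the
start of the dive. The third follows from
$V_i-U_i(2)=K_{k_i}(h_c-y)(2)\le k_iX$.

In this step, measure $t$ from time $2$. Define
\[
g(t)=Xe^{-\varepsilon t}+H\psi(t/Z),\qquad
\varepsilon=\min\{\tfrac16,\,1-\tfrac1\varrho\},\quad
H=C_1\theta,\quad Z=6C_1Y ,
\]
where $C_1\ge1$ will be chosen below. Then $g(0)\ge h_c(2)$ and
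$|g'|\le X/6+\theta/6\le D\le v$. The load along $g$ is
\[
G_i(t)=N_i(t)+H\,K_{k_i}[\psi(\cdot/Z)](t),\qquad
N_i(t)=V_ie^{-k_it}+X\,K_{k_i}[e^{-\varepsilon\,\cdot}](t).
\]
If $k_i\ge1$, direct integration gives
\[
N_i(t)\le\frac{k_i}{k_i-\varepsilon}\,Xe^{-\varepsilon t}
\le\varrho Xe^{-\varepsilon t}.
\]
By \eqref{eq:slack}, $G_i\le\varrho g$, and so $S_i=0$.

If $k_i<1$, use
$e^{-k_i(t-s)}\le e^{-\varepsilon k_it/2}e^{\varepsilon s/2}$ for $0\le s\le t$
to obtain
\[
N_i(t)\le\bar U_i+(1+2/\varepsilon)\,k_iXe^{-\varepsilon k_it/2}.
\]
By $X\le\theta Y$ and \eqref{eq:slow},
\[
k_iXe^{-\varepsilon k_it/2}\le
\theta\min\Bigl\{e^3B(1+s_i),\ \frac{2Y}{\varepsilon t}\Bigr\}.
\]
For $C_1$ large enough we therefore have
$N_i(t)\le\bar U_i+(1+s_i)\delta H\min\{1,Z/t\}$. Now \eqref{eq:slack} gives
\[
1+G_i(t)\le(1+s_i)\bigl(B_i+\varrho H\psi(t/Z)\bigr),
\]
so $S_i\le s_i$. By \eqref{eq:tolerate}, $g$ is a barrier. Hence
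$h_c(2+t)\le\max\{g(t),h_e\}$.

\emph{Step 3: surfacing.} Return to the original clock and let
$t_*=C_2Y\theta^\alpha$ with $C_2\ge8$. Let $\tilde h$ follow $h_c$ until $t_*$
and then ascend at speed $v$ to the surface. Since $\tilde h\le h_c$, for
$t\ge t_*$ we have
\[
\frac1t\int_0^t\tilde h
\le h_e+\frac{(1+1/\varepsilon)X}{t}+\frac{H}{1-\beta}\Bigl(\frac Zt\Bigr)^\beta
\le h_e+\frac{1+1/\varepsilon}{C_2}
+\frac{C_1}{1-\beta}\Bigl(\frac{6C_1}{C_2}\Bigr)^\beta .
\]
Choose $C_2$ so that this is at most $\frac34(\varrho-1)$. For $t\ge8$,
concavity gives $\frac34(1-e^{-kt})\le1-e^{-k(t-2)}$. Also
$U_i(0)e^{-2k_i}\le\bar U_i$ and $\varrho-1\le\bar U_i$. By \eqref{eq:cheb},
the load along $\tilde h$ at any time $t\ge t_*$ is at most
\[
\bar U_ie^{-k_i(t-2)}+(\varrho-1)\bigl(1-e^{-k_i(t-2)}\bigr)\le\bar U_i .
\]
So $S_i\le s_i$ from $t_*$ on, and $\tilde h$ is a barrier from $t_*$. It
follows that $h_c=\max\{\tilde h,h_e\}$, so $\tilde h$ is a ceiling schedule.
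It surfaces by time $t_*+1$ with loads at most $\bar U_i$. Its risk after
surfacing is thus at most the risk of $y$ after time $2$, which is at most $1$.
Its cost is at most $(1+c)(t_*+1)+1$.
\end{proof}

\begin{lemma}[Two bounds on early exposure]\label{lem:exposure}
We have $X_1\le C(Y+D\tau^\beta)$ and $X_{1/\tau}\le CY$.
\end{lemma}

\begin{proof}
If $\tau=1$, then $X_c\le3D\le3Y$. Assume therefore that $\tau=t_b<1$.

The function $D\psi((t+\tau)/\tau)$ agrees with the dive on $[-\tau,0]$. Its
speed is at most $D/\tau\le v$, and by \eqref{eq:slack} its hazard is zero. It
is thus a barrier from time $0$, and
$X_1\le2h_e+3D\tau^\beta/(1-\beta)$.

For the second bound we build a competitor for a dive with three times the
bottom time. Put $A=2B\varrho/(\varrho-1)$ and $y_1=\min\{D,3y+A\}$, so that
$y_1\ge h_e$. Start $y_1$ from $(P^0)^{[2\tau]}$. The initial loads are
$D(1-e^{-3k_i\tau})\le3U_i(0)$, so the loads along $y_1$ are at most
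$\min\{D,3U_i(t)+A\}$. Where $y_1=D$ there is no oversaturation. Elsewhere,
$(\varrho_i-1)A\ge2B_i$ gives
$B_i+\varrho_iy_1\ge3(B_i+\varrho_iy)+A$. The ratio of pressure to ceiling is
then at most
\[
\frac{3(1+U_i)+A}{3(B_i+\varrho_iy)+A}\le1+S_i ,
\]
with $S_i$ evaluated along $y$. Hence
$R\bigl(y_1;(P^0)^{[2\tau]}\bigr)\le1$.

The path $y_1$ may exceed the rate cap. Let $\sigma$ be the inverse of
$s\mapsto s+(D-y_1(s))/v$. Then $y_2=y_1\circ\sigma$ is $v$-Lipschitz, and
$\sigma$ is a $\tau$-delay because $D/v\le\tau$. Lemma~\ref{lem:delay} gives
$R\bigl(y_2;(P^0)^{[\tau]}\bigr)\le1$. By Theorem~\ref{thm:track}(a) with
$L=\tau$ and $c=1/\tau$,
\[
h_{1/\tau}(t+2\tau)\le y_2(t+\tau)\le y_1(t)\le3y(t)+A .
\]
Therefore $X_{1/\tau}\le3D\tau+3\int_0^1y+2A\le CY$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Lemmas~\ref{lem:finish} and~\ref{lem:exposure} give
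\[
J(1)\le C\max\{Y,\ Y^{1-\alpha}D^\alpha\tau\},\qquad
J(1/\tau)\le CY/\tau .
\]
Since $1\le Y\le3D$, we have $Y^{2-\alpha}\le CD^{(2-\alpha)_+}$. Using
$D\tau\le Y$ in the first estimate,
\[
J(1)\le C\max\{D,\ Y^{2-\alpha}D^{\alpha-1}\}\le CD^{\max\{1,\alpha-1\}} .
\]
Bounding a minimum by a geometric mean,
\[
\min\{J(1),J(1/\tau)\}\le C\max\bigl\{D,\ (Y^{2-\alpha}D^\alpha)^{1/2}\bigr\}
\le CD^{\max\{1,\alpha/2\}} .
\]
The schedule $y$ was arbitrary and was normalised to cost $1$, so the bounds
follow.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

In this section $\lambda=t_b=1$, every ceiling is $B+\varrho h$, and $D$ is
large. The letters $C$ and $\kappa$, with or without indices, denote large and
small positive constants that are independent of $D$ and of the allowance. A
compartment is either \emph{soft}, with a prescribed linear penalty, or
\emph{hard}, with a prescribed limit $s_i\ge0$ on its oversaturation. The first
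lemma turns such a description into an instance.

\begin{lemma}[Realising hard compartments]\label{lem:hard}
Fix $D$ and finitely many soft and hard compartments. Let $y$ be a
nonincreasing ascent from $D$, possibly with jumps, that is zero from time
$T_y$ on. Suppose that along $y$ all hard limits hold and the soft compartments
accrue risk $R_y$. Given $\eta\in(0,1)$ and $\bar J>0$, there are $v$, $h_e$
and piecewise linear penalties for the hard compartments such that:
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item the instance lies in $\mathcal S(D)$, with $D/v\le\eta$ and $h_e\le\eta$;
\item $J^\star\le T_y+R_y+1$;
\item every schedule of cost at most $\bar J$ has $S_i\le s_i+\eta$ at all
times, for every hard $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each hard compartment the penalty $W(s-s_i-\eta/2)_+$. Let $\tilde y$
follow $\sup_{s\le t}\{y(s)-v(t-s)\}$ until it reaches $h_e$, and then ascend
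at speed $v$. This is a schedule, and $y(t)-h_e\le\tilde y(t)\le y(t-D/v)$,
where $y=D$ before the ascent. Its loads exceed those of $y$ by at most
$k_iD^2/v$. As $v\to\infty$ and $h_e\to0$, its oversaturations therefore exceed
those of $y$ by at most $o(1)$, uniformly in time. They also vanish after a
fixed time, since $B>1$. For large $v$ and small $h_e$ we obtain (a) and (b),
whatever the value of $W$.

Along any schedule, $\dot P_i\ge-k_iP_i$ and the ceiling is nonincreasing. If
$S_i>s_i+\eta$ at some time, then $S_i\ge s_i+3\eta/4$ on an interval whose
length depends only on $k_i$, $s_i$ and $\eta$. A large $W$ gives (c).
\end{proof}

\subsection{A nearly linear loss for every slope ratio}

The first instance has one fast compartment for each dyadic level of the
allowance. An allowance near $2^j$ delays the diver at depth for a time of
order $2^{-j}$. A slow compartment converts this into a wait of order
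$D2^{-j}$, which is spent at hazard of order $2^j$.

\begin{proposition}\label{prop:linear}
For all $B>\varrho>1$ and all large $D$, we have $\Pinc(D)\ge\kappa D/\log D$.
\end{proposition}

\begin{proof}
Take a hard compartment $\one$ of rate $1$ and limit $7$, and a hard
compartment $\two$ of rate $B/D$ whose limit is fixed below. For
$j_0\le j\le j_1=\lceil\log_2D\rceil$, take a soft compartment of rate $2^j$
and penalty $2^js$. Here $j_0\ge1$ is a constant.

\emph{The competitor.} Let $y$ jump at time $0$ to the depth where
$1+U_\one=8(B+\varrho y)$, and maintain this equality until it reaches the
surface at time $T_y$. Then $\kappa D\le y(0+)\le D/(8\varrho)$, and
\[
-\dot y=\mu y+\mu',\qquad \mu=1-\frac1{8\varrho},\quad
\mu'=\frac{8B-1}{8\varrho}.
\]
Hence $T_y=\mu^{-1}\log D+O(1)$, $\ \int y\le CD$, and
$1+y(t)\ge\kappa De^{-t}$ for all $t$.

The speed $-\dot y$ is proportional to $e^{-\mu t}$ on $(0,T_y)$. For a soft
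compartment of rate $k$ it follows that
\[
U(t)-y(t)\le De^{-kt}+\int_0^te^{-k(t-s)}(-\dot y(s))\,ds
\le De^{-kt}+\frac{\mu y(t)+\mu'}{k-1}.
\]
Choose $j_0$ so that the last term is at most $(\varrho-1)y(t)+B-1$. Then
$S\le Ce^{-(k-1)t}$, so each soft compartment accrues risk at most $C$.

On $[0,T_y]$ we have $B-\frac12\le U_\two\le C$. The logarithmic derivative of
$1+U_\two$ is at least $-B/D$, and that of $B+\varrho y$ is at most $-\kappa$.
So $S_\two$ is largest at $T_y$, where it is positive. We take this value as
the limit $s_\two$, so that $(1+s_\two)B=1+U_\two(T_y)$.
Lemma~\ref{lem:hard} with $\eta=D^{-3}$ and $\bar J=D$ gives an instance with
$J^\star\le C\log D$.

\emph{The ceiling rule.} Let $h$ be a ceiling schedule for an allowance $c$,
with loads $V_i$. We show that its cost is at least $\kappa D$. We may assume
that the cost is at most $D$, so the hard limits hold up to $\eta$. The limit
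for compartment $\one$ gives, on $(0,T_y]$,
\[
h-y\ge\frac{V_\one-U_\one}{8\varrho}-CD^{-2},
\qquad\text{hence}\qquad
\frac{d}{dt}(V_\one-U_\one)\ge-\mu(V_\one-U_\one)-CD^{-2}.
\]
The difference $V_\one-U_\one$ starts at zero, so it stays above $-CD^{-2}$.
Thus
\begin{equation}\label{eq:behind}
h\ge y-CD^{-2}\quad\text{on }(0,T_y].
\end{equation}
In particular $h>h_e$ on $[0,1]$, so $h=h_c$ there.

If $c(2^{-j}/4)>2^j$ for all $j\in[j_0,j_1]$, then $c\ge D$ on $[1/4,1]$, and
the cost is at least $D/2$ by Lemma~\ref{lem:ceiling}(c). Otherwise let $j$ be
the least index with $c(2^{-j}/4)\le2^j$. Minimality of $j$ and monotonicity of
$c$ give
\begin{equation}\label{eq:rate}
1+c(t)\ge2^{j-j_0}\qquad(t\ge1).
\end{equation}
On $(0,2^{-j}/4]$, the soft compartment of rate $2^j$ has $S\le1$ and load at
least $D(1-e^{-2})e^{-1/4}\ge D/2$. On this interval, therefore,
\[
h\ge\frac{D}{4\varrho}-\frac B\varrho\ge y+\frac{D}{9\varrho}.
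\]
Together with \eqref{eq:behind} and $2^{-j}\ge1/(2D)$, this yields
$V_\two(T_y)\ge U_\two(T_y)+2\kappa_12^{-j}$. The load $V_\two$ decays at
relative rate at most $B/D$, and $U_\two(T_y)\le C$. Hence
\[
V_\two(t)\ge U_\two(T_y)+\kappa_12^{-j}
\qquad\text{for }T_y\le t\le T_y+\kappa_2D2^{-j}.
\]
At any depth $h\le h_e$, the hard limit would give
\[
1+V_\two\le(1+s_\two+\eta)(B+\varrho\eta)\le1+U_\two(T_y)+CD^{-3}.
\]
So $h>h_e$ throughout that interval. By Lemma~\ref{lem:ceiling}(c) and
\eqref{eq:rate}, the cost is at least
$2^{j-j_0}(\kappa_2D2^{-j}-\eta)\ge\kappa D$.
\end{proof}

\subsection{The cascade}

Proposition~\ref{prop:linear} gives all the lower bounds when $\alpha\le2$.
Assume from now on that $\alpha>2$. Fix $\beta'\in(\beta,1/2)$ and put
$\alpha'=1/\beta'\in(2,\alpha)$. By Lemma~\ref{lem:power}, there are $u>0$ and
$\eta,\xi\in(0,1)$ such that
\begin{equation}\label{eq:super}
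\int_\xi^1ue^{-u(1-s)}s^{-\beta'}\,ds>(1+\eta)^2\varrho .
\end{equation}
Say that a rate $k$ is \emph{matched} to the time $t$ if
$u/(1+\eta)\le kt\le u$.

\begin{lemma}[Matched compartments force a power law]\label{lem:cascade}
Let $0<t_0\le t_1$, and let $f$ be positive and continuous on $[0,t_1]$.
Suppose that for each $t\in[t_0,t_1]$ some matched rate $k$ satisfies
$K_kf(t)\le(1+\eta)\varrho f(t)$. Then
\[
f(t)\ge\kappa\,t_0^{\beta'-1}t^{-\beta'}\int_0^{t_0}f
\qquad(t_0\le t\le t_1),
\]
where $\kappa$ depends only on the constants in \eqref{eq:super}.
\end{lemma}

\begin{proof}
For a matched rate, $ke^{-k(t-s)}\ge(1+\eta)^{-1}(u/t)e^{-u(1-s/t)}$. The
hypothesis therefore gives
\begin{equation}\label{eq:volterra}
\int_0^1ue^{-u(1-s)}f(ts)\,ds\le(1+\eta)^2\varrho f(t)
\qquad(t_0\le t\le t_1).
\end{equation}
Let $t$ minimise $t^{\beta'}f(t)$ on $[t_0,t_1]$. If $\xi t\ge t_0$, then
$f(ts)\ge s^{-\beta'}f(t)$ for $s\in[\xi,1]$, and \eqref{eq:volterra}
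contradicts \eqref{eq:super}. So $t<t_0/\xi$. The left side of
\eqref{eq:volterra} is at least $ue^{-u}t^{-1}\int_0^{t_0}f$. The minimum is
therefore at least $\kappa t_0^{\beta'-1}\int_0^{t_0}f$.
\end{proof}

In the second instance, compartments with time scales below a threshold $N$ are
soft and the slower ones are hard. A low allowance makes the diver follow the
cascade from the start. An allowance high enough to escape its soft part must
then be kept through its hard part.

\begin{proposition}\label{prop:cascade}
Fix $\nu\in(0,1)$, and put $N=D^\nu$ and $\Lambda=N(D/N)^\alpha$. For large $D$
there is an instance in $\mathcal S(D)$ with $O(\log D)$ compartments such that
\[
J^\star\le C\Lambda(\log D)^{\alpha+3},\qquad J(1)\ge\kappa D^{\alpha'},
\]
and every nondecreasing allowance $c$ satisfies
\[
J(c)\ge\kappa\min\{D^{\alpha'},\ \Lambda D^{\alpha'}N^{1-\alpha'}\}.
\]
\end{proposition}

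\begin{proof}
In this proof all functions of time, including the allowance, are measured from
the start of the dive. The ascent then begins at $t=1$, and the load along a
profile $h$ is $K_kh$.

Consider the rates $u(1+\eta)^{-j}$ for
$0\le j\le\lceil\log_{1+\eta}D^\alpha\rceil$. Every $t\in[1,D^\alpha]$ is
matched to one of them. For each such rate $k\ge u/(2N)$, take a soft
compartment with penalty $2\Lambda ks/(u\eta)$. For each such rate $k\le u/N$,
take a hard compartment with limit $0$. Some rates carry one of each.

\emph{The competitor.} Put $y_0(t)=D\min\{1,1/t\}$ and
\[
H=C_1(D/N)\log D,\qquad T_y=C_2NH^\alpha .
\]
Let $y(t)=\min\{D,\ y_0(t)+H\psi(t/N)\}$ for $t<T_y$, and $y=0$ afterwards.
Note that $T_y\le C\Lambda(\log D)^\alpha\le D^\alpha$ for large $D$. By
\eqref{eq:cheb},
\begin{equation}\label{eq:harmonic}
K_ky_0(t)\le CD\log D\cdot\min\{k,1/t\}\qquad(1\le t\le D^\alpha).
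\end{equation}
For a hard compartment, the right side is at most $\delta H\min\{1,N/t\}$ once
$C_1$ is large. By \eqref{eq:slack}, its load before $T_y$ is at most
$\min\{D,\varrho H\psi(t/N)\}\le\varrho y$, so its limit holds.

The mean of $y$ over $[0,T_y]$ is at most
\[
\frac{CD\log D}{T_y}+\frac{H}{1-\beta}\Bigl(\frac N{T_y}\Bigr)^\beta\le B-1
\]
for large $C_2$. By \eqref{eq:cheb}, no compartment is oversaturated from $T_y$
on.

For a soft compartment and $1\le t<T_y$, \eqref{eq:slack} and
\eqref{eq:harmonic} give
\[
S\le\frac{(K_ky_0-\varrho y_0)_+}{\varrho y_0}\le C\log D .
\]
Splitting the integral at $t/\sqrt\varrho$ shows that
\[
K_ky_0(t)\le De^{-kt(1-1/\sqrt\varrho)}+\sqrt\varrho\,D/t .
\]
Since $t\le D^\alpha$, it follows that $S=0$ once $kt\ge C\log D$. Each soft
compartment thus accrues risk at most $C\Lambda(\log D)^2$.
Lemma~\ref{lem:hard}, with the present $\eta$ and $\bar J=D^{3\alpha}$, gives
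an instance with the stated bound on $J^\star$.

\emph{The ceiling rule.} Put $A=B/(\varrho-1)$, so that $B+A=\varrho A$. If a
compartment of rate $k$ has $S\le\eta$ at time $t$ along a profile $h$, then
$f=h+A$ satisfies
\[
K_kf(t)\le(1+\eta)(B+\varrho h(t))+A\le(1+\eta)\varrho f(t).
\]
This is the hypothesis of Lemma~\ref{lem:cascade}.

Let $h$ be a ceiling schedule for $c$. We may assume that its cost is at most
$\bar J$, since otherwise the claimed bounds hold. Define
\[
\bar t=\sup\{t\in[1,N]:t\,c(t)\le\Lambda\},
\]
with $\bar t=1$ if the set is empty. For $1\le t<\bar t$ we have
$c(t)\le\Lambda/t$. The matched soft compartment has penalty at least
$\Lambda S/(\eta t)$, so it has $S\le\eta$ along $h_c$.
Lemma~\ref{lem:cascade} with $t_0=1$, and continuity, give
\[
h_c(\bar t)+A\ge\kappa D\,\bar t^{\,-\beta'} .
\]
This also holds trivially if $\bar t=1$. The right side is large, so
$h_c(\bar t)>h_e$ and $h=h_c$ on $[1,\bar t]$. Since $h$ is nonincreasing,
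$\int_0^N(h+A)\ge\kappa D\,\bar t^{\,1-\beta'}$.

For $N\le t\le D^\alpha$, the matched hard compartment has $S\le\eta$ along
$h$. Lemma~\ref{lem:cascade} with $t_0=N$ gives
\[
h(t)+A\ge\kappa D\,(\bar t/N)^{1-\beta'}t^{-\beta'}
\qquad(N\le t\le D^\alpha).
\]
Therefore $h>1\ge h_e$ up to the time
\[
\bar T=\kappa_1D^{\alpha'}(\bar t/N)^{\alpha'-1},
\]
which lies in $[4N,D^\alpha]$ for large $D$.

If $\bar t=N$, the duration alone is at least
$\bar T-1\ge\kappa D^{\alpha'}$. This covers $c\equiv1$, because
$\Lambda\ge N$. If $\bar t<N$, then $c\ge\Lambda/\bar t$ on
$(\bar t,\infty)$, because $c$ is nondecreasing. By
Lemma~\ref{lem:ceiling}(c), the risk is then at least
\[
\frac\Lambda{\bar t}\,(\bar T-\bar t-\eta)\ge\frac{\Lambda\bar T}{2\bar t}
=\frac{\kappa_1}2\,\Lambda D^{\alpha'}N^{1-\alpha'}\,\bar t^{\,\alpha'-2}.
\]
Since $\alpha'>2$ and $\bar t\ge1$, the proposition follows.
\end{proof}

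\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Proposition~\ref{prop:linear} gives the exponent $1$ for all three ratios. Let
$\alpha>2$. In Proposition~\ref{prop:cascade}, let $D\to\infty$ and then
$\alpha'\uparrow\alpha$. For every $\nu\in(0,1)$ we obtain
\begin{align*}
\liminf_{D\to\infty}\frac{\log\Pbal(D)}{\log D}&\ge\nu(\alpha-1),\\
\liminf_{D\to\infty}\frac{\log\Pinc(D)}{\log D}
&\ge\min\{\nu(\alpha-1),\ \alpha-\nu(\alpha-1)\}.
\end{align*}
Let $\nu\uparrow1$ in the first inequality. In the second, take
$\nu=\alpha/(2\alpha-2)$, which is less than $1$ and gives $\alpha/2$. Finally,
$\Pcon\ge\Pinc$.
\end{proof}

\begin{remark}[Separate ceilings for each compartment]\label{rem:mvalues}
Replace the test $r\le c$ by $\max_i\phi_i(S_i)\le c$. For constant $c$, this is
the continuous form of the Workman--B\"uhlmann rule with the affine ceilings
$(1+\phi_i^{-1}(c))M_i$. Lemma~\ref{lem:ceiling} holds with the maximum in
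place of the sum. The new ceiling path is no deeper than $z_c$, has no larger
tissue pressures, and has hazard at most $nc$. Leaving the last stop at the
times used above gives the factor $1+n\omega$ in Corollary~\ref{cor:sat}, and
an extra factor of at most $n$ in the upper bounds of Theorem~\ref{thm:main}.
The lower bound proofs use only that $\phi_i(S_i)\le c$ for each $i$, and that
$r\ge c$ when the test is tight. They therefore apply unchanged. With at most
$(\log D)^2$ compartments, for example, both rules have the same exponents.
\end{remark}

\section{Conclusion}

For saturation dives, ceiling following approximately solves the problem of
minimising time plus integrated risk. Under Assumption~\ref{ass:safe} it loses
a factor of at most $1+\omega$, whatever the number of compartments, and this
factor is $2$ for one gas with $F\le\min_ib_i$. For the square dives of
Definition~\ref{def:class}, the worst case loss is a power of the depth whose
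exponent depends only on the slope ratio. Tuning a constant allowance to the
dive lowers that exponent exactly when $\varrho<\varrho_*$. Letting the
allowance rise during the ascent lowers it no further.

These statements have limits. Theorem~\ref{thm:main} is a worst case result for
large depth, and it does not estimate the loss for any calibrated table.
Gradient factors interpolate between ambient pressure and the ceiling, so
nondecreasing allowances are an analogue of the usual settings and do not
reproduce them exactly. All comparisons are with monotone ascents, for one
aggregate inert gas and without an oxygen budget. Finally, the competitors in
both lower bounds accept a large hazard briefly at the start of the ascent. We
do not know how much of the loss can be recovered by an allowance that
decreases with time.

\begin{thebibliography}{99}

\bibitem{Albers}
S.~Albers and H.~Fujiwara.
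Energy-efficient algorithms for flow time minimization.
\emph{ACM Transactions on Algorithms}, 3(4), 2007.

\bibitem{Andrew}
L.~L.~H. Andrew, A.~Wierman, and A.~Tang.
Optimal speed scaling under arbitrary power functions.
\emph{ACM SIGMETRICS Performance Evaluation Review}, 37(2):39--41, 2009.

\bibitem{Angelini}
S.~A. Angelini, L.~Tonetto, and M.~A. Lang.
Ceiling-controlled versus staged decompression: comparison between
decompression duration and tissue tensions.
\emph{Diving and Hyperbaric Medicine}, 52(1):7--15, 2022.

\bibitem{Bansal}
N.~Bansal, H.-L. Chan, and K.~Pruhs.
Speed scaling with an arbitrary power function.
In \emph{Proceedings of the 20th ACM--SIAM Symposium on Discrete Algorithms},
pages 693--701, 2009.

\bibitem{Bojarski}
B.~Bojarski, C.~Sbordone, and I.~Wik.
The Muckenhoupt class $A_1(\mathbb R)$.
\emph{Studia Mathematica}, 101(2):155--163, 1992.

\bibitem{Boycott}
A.~E. Boycott, G.~C.~C. Damant, and J.~S. Haldane.
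The prevention of compressed-air illness.
\emph{Journal of Hygiene}, 8(3):342--443, 1908.

\bibitem{Buehlmann}
A.~A. B\"uhlmann.
\emph{Decompression--Decompression Sickness}.
Springer, 1984.

\bibitem{DeRidder}
S.~De~Ridder, N.~Pattyn, X.~Neyt, and P.~Germonpr\'e.
Selecting optimal air diving gradient factors for Belgian military divers: more
conservative settings are not necessarily safer.
\emph{Diving and Hyperbaric Medicine}, 53(3):251--258, 2023.

\bibitem{Doolette}
D.~J. Doolette, W.~A. Gerth, and K.~A. Gault.
Redistribution of decompression stop time from shallow to deep stops increases
incidence of decompression sickness in air decompression dives.
Technical Report 11-06, Navy Experimental Diving Unit, 2011.

\bibitem{Fukui}
H.~Fukui.
Do dive planners keep their own gradient factors? An audit of four open-source
decompression codes with Lean-proved endpoint theorems.
arXiv:2612.05016, 2026.

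\bibitem{Gutvik}
C.~R. Gutvik, T.~A. Johansen, and A.~O. Brubakk.
Optimal decompression of divers: procedures for constraining predicted bubble
growth.
\emph{IEEE Control Systems Magazine}, 31(1):19--28, 2011.

\bibitem{Horn}
B.~J. Horn, G.~C. Wake, and T.~G. Anthony.
Decompression schedule optimization with an iso-probabilistic risk of
decompression sickness.
\emph{Aviation, Space, and Environmental Medicine}, 77(1):13--19, 2006.

\bibitem{Lewis}
G.~N. Lewis.
A mathematical model for decompression.
\emph{Mathematical Modelling}, 4(5):489--500, 1983.

\bibitem{Marsh}
B.~Marsh.
The algorithmic geometry of decompression schedules.
arXiv:2510.17551, version of July 2026.

\bibitem{Survanshi}
S.~S. Survanshi, P.~K. Weathersby, and E.~D. Thalmann.
Statistically based decompression tables X: real-time decompression algorithm
using a probabilistic model.
Report 96-06, Naval Medical Research Institute, 1996.

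\bibitem{Thalmann}
E.~D. Thalmann, E.~C. Parker, S.~S. Survanshi, and P.~K. Weathersby.
Improved probabilistic decompression model risk predictions using
linear-exponential kinetics.
\emph{Undersea and Hyperbaric Medicine}, 24(4):255--274, 1997.

\bibitem{Workman}
R.~D. Workman.
Calculation of decompression schedules for nitrogen--oxygen and helium--oxygen
dives.
Research Report 6-65, U.S. Navy Experimental Diving Unit, 1965.

\end{thebibliography}

\end{document}
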